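# OSNR Control in Optical Trees and Rings: Exact Models and the Limits of Receiver Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract**—Distributed control of optical signal-to-noise ratio (OSNR) is usually analyzed with a constant system matrix. When amplifiers hold their total output power fixed and channels are added at different nodes, that matrix depends on the launch powers. We keep this dependence and study rooted trees and unidirectional rings, in steady state, with constant amplifier noise and no crosstalk. On a tree, feasible targets are met with equality by a unique power vector. However, on a fixed four-channel tree, every smooth, time-invariant, finite-memory algorithm driven by each channel's own OSNR fails to be locally geometrically convergent for some link parameters. Three channels do not suffice for such a failure. On a ring with through traffic at every node, strictly feasible targets are met with equality by exactly two power vectors. No smooth, time-invariant, finite-memory algorithm whose only rest points are these two, both nondegenerate, converges to them from all initial conditions. On trees, referring the launch powers to one pilot tone restores global geometric convergence for the same feasible targets.

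**Index Terms**—Optical networks, optical signal-to-noise ratio, power control, decentralized stability, nonnegative matrices.

## I. INTRODUCTION

Channels in an amplified wavelength-division multiplexed network compete for the output power of the amplifiers they share. Their launch powers must be adjusted together if each channel is to reach its OSNR target. For a single link this was studied in [2], [3]. Pavel [1] treated multi-link networks by writing

$$OSNR_i=\frac{u_i}{n_{0,i}+\sum_j\Gamma_{i,j}u_j},$$

where $u_i$ is the launch power. She proved that an algorithm of the type used in wireless networks [4] converges geometrically whenever the targets are feasible. Each transmitter needs only the OSNR at its own receiver.

The proofs in [1] take $\Gamma$ to be constant, as do later game and optimization formulations [5], [6]. Yet $\Gamma_{i,j}$ contains the ratio of the upstream transmissions of channels $j$ and $i$, and these transmissions depend on the launch powers [1, eq. (26)]. The dependence cancels if the two channels have traveled together since launch. In general it does not cancel if one of them was added later.

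This paper asks whether receiver feedback is still sufficient when the dependence is kept. We show that it is not, for smooth time-invariant algorithms with finite memory.

- On trees, a change of variables makes the model exactly linear (Lemma 1, Theorem 1). Nevertheless, no such receiver-feedback algorithm is locally geometrically convergent for all parameters of one four-channel tree (Theorem 3). The obstruction disappears with three channels, or with a known feasibility margin (Theorem 4).
- On every ring with through traffic at all nodes, strictly feasible targets have exactly two solutions (Theorem 2). This excludes global convergence for algorithms whose only rest points are these solutions, if both are nondegenerate (Theorem 5).
- On trees, one more local measurement, the power of a pilot tone, is enough (Theorem 6).

Several earlier works address coupling between links. Pan and Pavel [7] noted that propagated power constraints need not be convex, and proposed games with powers readjusted from stage to stage. Stefanovic and Pavel [8] gave stability conditions under uncertainty and delay. Transients and oscillations of amplifiers and equalizers are studied in [9], [10]. The failures found here occur with no delay and with every amplifier in steady state. To our knowledge, neither these impossibility results nor the count of solutions on rings has appeared before.

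Two proof ideas have precedents in game theory. Hart and Mas-Colell [11] used a negative feedback cycle among three players to defeat uncoupled dynamics. Toonsi and Shamma [12] defeated higher-order gradient dynamics by making the gain of that cycle small. Theorem 3 uses this mechanism. The new step is to realize the cycle with flat amplifiers, while holding fixed everything the controllers see at equilibrium. Topological obstructions to convergence are also known for games [13], and Theorem 5 is of that kind.

Section II derives the models and Section III solves the static problem. Sections IV and V treat algorithms without and with a pilot. Section VI gives examples and Section VII concludes. Proofs are in the appendices.

## II. NETWORK OSNR MODEL

We treat each amplified span as a separate link. There are $m$ channels. Channel $i$ is launched at node $s(i)$ with power $u_i>0$ and follows a directed path $\mathcal R_i$. Link $l$ carries a nonempty set $\mathcal M_l$ of channels.

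The signal power of channel $i$ at the output of link $l$ is

$$p_{l,i}=\alpha_l\,g_{l,i}\,p_{l^-,i},\qquad \sum_{j\in\mathcal M_l}p_{l,j}=P_l. \tag{1}$$

Here $p_{l^-,i}$ is its power after the preceding link, or $u_i$ on the first link. The gain $g_{l,i}>0$ is fixed and includes all passive losses. The amplifier sets the common factor $\alpha_l>0$ so that its total output is $P_l$. A solution of (1) is called a *steady state*. We follow [1, Lemma 2] in assuming the following.

(A.1) Amplified spontaneous emission (ASE) does not saturate the amplifiers, and crosstalk is neglected.

(A.2) The ASE power $a_{l,i}$ added by link $l$ and the transmitter noise $n_{0,i}$ are positive constants.

Then

$$\frac1{OSNR_i}=\frac{n_{0,i}}{u_i}+\sum_{l\in\mathcal R_i}\frac{a_{l,i}}{p_{l,i}}. \tag{2}$$

Let $\gamma_i>0$ be the target of channel $i$. Let $H_{l,i}$ be the product of the gains $g_{q,i}$ along $\mathcal R_i$ up to and including $l$. Put $C_{l,j}=H_{l,j}/P_l$ for $j\in\mathcal M_l$, and $C_{l,j}=0$ otherwise. These quantities do not depend on $\mathbf u$.

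A *tree* has all its links directed away from a root $o$. An add/drop bus is an example. Each other node is named after the link entering it, and $C_{o,j}=0$. A channel with $s(i)=o$ is a *root channel*. Let $1/z_l$ be the product of the factors $\alpha_q$ from the root to node $l$, with $z_o=1$.

*Lemma 1:* On a tree, each $\mathbf u$ has a unique steady state, and $w_i=u_iz_{s(i)}$ defines a diffeomorphism $\mathbf u\mapsto\mathbf w$ of the positive orthant. Moreover,

$$\frac{\gamma_i}{OSNR_i}=\frac{(A\mathbf w+\mathbf b)_i}{w_i},\qquad
A_{i,j}=\gamma_i\Big(n_{0,i}C_{s(i),j}+\sum_{l\in\mathcal R_i}\frac{a_{l,i}}{H_{l,i}}C_{l,j}\Big), \tag{3}$$

where $b_i=\gamma_in_{0,i}$ for root channels and $b_i=0$ otherwise.

*Proof:* Appendix I.

A *ring* has nodes and links $1,\dots,L$, with link $l$ running from node $l-1$ to node $l$ modulo $L$. For rings we always assume the following.

(A.3) Every route has fewer than $L$ links, and for every $l$ some channel uses both links $l$ and $l+1$.

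Put $z_l=1/(\alpha_1\cdots\alpha_l)$, $\theta=z_L$ and $w_i=u_iz_{s(i)}$. Let $\chi_{l,i}=1$ if $l\le s(i)$, and $\chi_{l,i}=0$ otherwise.

*Lemma 2:* On a ring, each $\mathbf u$ has a unique steady state. The map from $\mathbf u$ to $(\theta,\mathbf w)$, with $\mathbf w$ taken up to scale, is a diffeomorphism onto the set of all such positive pairs. Moreover, $\gamma_i/OSNR_i=(A(\theta)\mathbf w)_i/w_i$, where $A(\theta)$ is irreducible and

$$A_{i,j}(\theta)=\gamma_i\Big(n_{0,i}C_{s(i),j}\,\theta^{-\chi_{s(i),j}}+\sum_{l\in\mathcal R_i}\frac{a_{l,i}}{H_{l,i}}C_{l,j}\,\theta^{\chi_{l,i}-\chi_{l,j}}\Big). \tag{4}$$

*Proof:* Appendix I.

## III. NETWORK OSNR CONTROL: STATIC PROBLEM

The targets are *feasible* if some $\mathbf u$ gives $OSNR_i\ge\gamma_i$ for all $i$. They are *strictly feasible* if all these inequalities can be made strict. A vector $\mathbf u$ is *balanced* if they all hold with equality. We write $\rho$ for spectral radius.

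*Theorem 1:* On a tree, the targets are feasible if and only if $\rho(A)<1$. In that case there is exactly one balanced vector $\mathbf u^*$, given by $\mathbf w^*=(I-A)^{-1}\mathbf b$.

*Theorem 2:* On a ring, $\log\rho(A(\theta))$ is convex in $\log\theta$, and $\rho(A(\theta))$ attains a minimum $\rho_*$.

1. If $\rho_*>1$, the targets are infeasible.
2. If $\rho_*=1$, they are feasible but not strictly so, and there is exactly one balanced vector.
3. If $\rho_*<1$, they are strictly feasible, and there are exactly two balanced vectors $\mathbf u^-$ and $\mathbf u^+$, with $\theta^-<\theta^+$.

*Proof of Theorems 1 and 2:* Appendix I.

*Remark 1:* For constant $\Gamma$, the balanced vector minimizes $\sum_iu_i$ [1]. Here it can exceed the minimum by any factor. Take a three-link bus with $g_{l,i}=P_l=1$. Channel 0 uses all the links, channel 1 uses link 2, and channel 2 uses link 3. Let $n_{0,0}$ and the ASE of link 3 equal 1.

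With $y=(1+u_1)u_2$, these two noise sources contribute $1/u_0+1+y$ to $1/OSNR_0$ and $1+1/y$ to $1/OSNR_2$. Also, $OSNR_1$ is an increasing function of $u_1$ alone. Fix $M>2$, and let the other noises be sufficiently small. Then $(2,\,M-1,\,2M+1/(4M))$ gives every channel a higher OSNR than $(1,1,M^2)$, which is balanced for the targets it attains.

## IV. NETWORK OSNR CONTROL: ITERATIVE ALGORITHMS - RECEIVER FEEDBACK

The algorithm of [1] is

$$u_i(n+1)=\Big(1-\mu_i+\mu_i\frac{\gamma_i}{OSNR_i(n)}\Big)u_i(n), \tag{5}$$

with a common step size $\mu_i=\mu>0$. The network reaches steady state between updates. More generally, a *receiver-feedback algorithm* with memory $d$ has the form

$$u_i(n+1)=F_i\big(u_i(n),\dots,u_i(n-d);\ OSNR_i(n),\dots,OSNR_i(n-d)\big). \tag{6}$$

We require $F_i$ to be $C^1$, with $F_i(x,\dots,x;\gamma_i,\dots,\gamma_i)=x$ for all $x>0$. Thus a transmitter that has been steady and on target stays where it is.

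The functions $F_i$ may depend on the topology, the routes and all the targets. They may not depend on the link and noise parameters. The class includes rules with momentum and proportional-integral-derivative rules. The *integral gain* of $F_i$ at power $x$ is the sum of its derivatives with respect to the OSNR arguments at $(x,\dots,x;\gamma_i,\dots,\gamma_i)$.

An algorithm is *locally geometrically convergent* at a balanced vector if, for all nearby initial histories, the error is at most a constant times $\kappa^n$ times the initial error, with $\kappa<1$. Equivalently, all eigenvalues of its linearization lie inside the unit circle. An eigenvalue outside the circle implies instability.

Let $\mathcal T$ be the following tree. Its trunk consists of six links in series, loaded as shown.

| Trunk link | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|
| Channels | 0 | 0, 1 | 0, 1, 2 | 0, 2 | 0, 2, 3 | 0, 3 |

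On leaving the trunk, each channel reaches its receiver over a private drop link. All gains are flat: $g_{l,i}=1$.

*Theorem 3:* Fix any targets and any receiver-feedback algorithm on $\mathcal T$. There are total powers $P_l$, wavelength-independent ASE powers and transmitter noises with the following properties.

1. The targets are feasible, and $\mathbf u^*=(1,1,1,1)$.
2. The algorithm is not locally geometrically convergent at $\mathbf u^*$.
3. If the integral gains at unit power are nonzero, then $\mathbf u^*$ is unstable.

*Proof:* Appendix II.

*Remark 2:* The received signal powers equal 1 throughout the construction, so reporting signal and noise separately would not help.

The networks in the proof have four channels and $\rho(A)$ close to 1. The next result shows that both features are necessary for a statement about all algorithms.

*Theorem 4:*

1. If $0<\mu<1/4$, then (5) with common step size $\mu$ is locally geometrically convergent on every tree with at most three channels and feasible targets.
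2. Given $m$ and $\rho_0<1$, there is $\epsilon>0$ with the following property. On any tree with $m$ channels and $\rho(A)\le\rho_0$, number the channels by nondecreasing depth of $s(i)$. Then (5) with $\mu_i=\epsilon^{m+1-i}$ is locally geometrically convergent.

*Proof:* Appendix II.

On rings there is a global obstruction, which needs no special choice of parameters. It applies to any recursion

$$\mathbf u(n+1)=F(\mathbf u(n),\dots,\mathbf u(n-d)), \tag{7}$$

where $F$ is $C^1$ and takes positive arguments to positive values. This includes centralized algorithms that know every parameter. A *rest point* is a vector with $F(\mathbf u,\dots,\mathbf u)=\mathbf u$. It is *nondegenerate* if 1 is not an eigenvalue of the linearization there.

*Theorem 5:* Consider any ring with strictly feasible targets.

1. The vector $\mathbf u^+$ is unstable under (5) for all positive step sizes.
2. Suppose that the rest points of (7) are exactly the balanced vectors, and that they are nondegenerate. Then, for every range $[u_{\min},u_{\max}]\subset(0,\infty)$, there is a trajectory on which some launch power is out of range at least once in every $d+1$ consecutive steps. In particular, some trajectory converges to neither balanced vector.

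The hypotheses of part 2 hold for (5) when $0<\mu_i\le1$.

*Proof:* Appendix III.

## V. NETWORK OSNR CONTROL: ITERATIVE ALGORITHMS - PILOT REFERENCE

Lemma 1 suggests that a transmitter should control $w_i$. For this it needs $z_{s(i)}$, which a pilot tone can supply.

Launch a pilot with constant power at the root of a tree, and broadcast it on every link. The pilot counts toward each total $P_l$ and has no OSNR target. Let $\pi_i$ be its power at node $s(i)$. We consider two algorithms.

*Algorithm A:* Transmitter $i$ tracks the pilot, so that the ratio $y_i=u_i/\pi_i$ is held fixed between its updates. It updates this ratio by

$$y_i(n+1)=\Big(1-\mu+\mu\frac{\gamma_i}{OSNR_i(n)}\Big)y_i(n).$$

The tracking is feedforward, since $\pi_i$ depends only on transmitters strictly upstream.

*Algorithm B:* Transmitter $i$ samples the pilot once per step and sets

$$u_i(n+1)=\Big(1-\mu+\mu\frac{\gamma_i}{OSNR_i(n)}\Big)\frac{\pi_i(n)}{\pi_i(n-1)}\,u_i(n). \tag{8}$$

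*Theorem 6:* On any tree, a pilot of any positive power leaves the set of feasible targets unchanged. For feasible targets, the network with the pilot has a unique balanced vector, and the following hold.

1. For $0<\mu\le1$, Algorithm A converges geometrically to it from every positive initial condition. This remains true for asynchronous updates, if each channel updates at least once in every $T$ steps and the values $w_j$ entering $(A\mathbf w)_i$ are at most $\tau$ steps old.
2. Let $D$ be the largest number of distinct launch nodes on a directed path. For $0<\mu\le2^{-D-2}$, Algorithm B is locally geometrically convergent.

*Proof:* Appendix IV.

*Remark 3:* Algorithm B is smooth, time-invariant, of finite memory, and independent of the link and noise parameters. It falls outside the class (6) only because it reads $\pi_i$. That single measurement therefore removes the obstruction of Theorem 3.

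## VI. NUMERICAL EXAMPLES

Algorithm (5) can fail on a bus with identical flat spans, at an operating point where all channels have the same power everywhere. Take the trunk of $\mathcal T$ without the drop links. Replace channels 1, 2 and 3 by groups of 19, 60 and 39 channels. Let the six sections have $1,1,1,1,8,100$ spans, each with ASE power $a$. Set each total power equal to the number of channels carried, namely $1,20,80,61,100,40$.

At $\mathbf u=\mathbf 1$, every $p_{l,i}$ equals 1. Take the resulting OSNRs as targets. Freezing $\Gamma$ at this point and applying [1, Theorem 2] predicts convergence for $0<\mu\le1$.

Let $J=\partial\log\mathbf{OSNR}/\partial\log\mathbf u$, so that (5) has linearization $I-\mu J$. Since channel 0 is alone on link 1, $u_0$ affects no other channel. Perturb $\log u_i$ by $v_k$ throughout group $k$, and put

$$\delta_2=v_2+\tfrac{19}{20}v_1,\qquad \delta_3=v_3+\tfrac{60}{61}\delta_2.$$

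In the limit of zero transmitter noise for the added channels, the change in $\log OSNR_i$ is the average change in $\log p_{l,i}$ along the route. For the three groups this gives

$$\tfrac1{20}v_1-\tfrac38v_2,\qquad
\tfrac1{10}\big(\tfrac14v_2+\tfrac9{61}\delta_2-\tfrac{78}{25}v_3\big),\qquad
\tfrac1{108}\big(\tfrac{122}{25}v_3+\tfrac52\delta_3\big).$$

The spectrum of $J$ therefore contains that of

$$\begin{bmatrix}1/20&-3/8&0\\ 171/12200&97/2440&-39/125\\ 95/4392&25/1098&41/600\end{bmatrix}.$$

Its characteristic polynomial is $\lambda^3-E_1\lambda^2+E_2\lambda-E_3$, with $E_1\approx0.158087$, $E_2\approx0.020481$ and $E_3\approx0.003381$. Since $E_1E_2\approx0.003238<E_3$, two eigenvalues have negative real part. They are approximately $-0.0015\pm0.145\,\mathrm i$.

Hence $|1-\mu\lambda|>1$ for every $\mu>0$. By continuity, this persists for all sufficiently small positive transmitter noise.

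For a ring example, launch one two-link channel at each of $L\ge3$ nodes. Let $g_{l,i}=P_l=1$ and $a_{l,i}=n_{0,i}=a$. Equal launch powers $u=r^2/(1+r)$ give the new and through channels the power ratio $r$ on each link, so

$$\frac1{OSNR}=a\Big(\frac{1+r}{r^2}+2+r+\frac1r\Big).$$

The target $1/(6a)$ is attained at $r=1$ and $r=(3+\sqrt{13})/2$, that is, at $u^-=0.5$ and $u^+\approx2.54$. From equal powers above $u^+$, algorithm (5) raises the powers without bound.

## VII. CONCLUSION

The dependence of the system matrix on the launch powers changes the theory of OSNR control. Trees keep a spectral feasibility test and a unique balanced vector. From four channels on, however, no smooth, time-invariant, finite-memory receiver-feedback algorithm is locally geometrically convergent on all of them. A pilot tone removes this obstruction. Rings with through traffic at every node have exactly two balanced vectors for strictly feasible targets, and this obstructs global convergence.

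We have not treated nodes where links merge, or time-varying and nonsmooth algorithms. The convergence results in Theorem 4 and in part 2 of Theorem 6 are local, and we do not know whether they hold globally.

## APPENDIX I
### PROOF OF LEMMAS 1, 2 AND THEOREMS 1, 2

We use the Perron–Frobenius theory of [14, Ch. 8], together with one consequence of it. Let $Q$ be a stochastic matrix with a single closed class and stationary vector $\mathbf q$. Then $\operatorname{adj}(I-Q)$ is a positive multiple of $\mathbf 1\mathbf q^T$. Expanding along the last column gives

$$\operatorname{sign}\det[\,I-Q\mid\mathbf y\,]=\operatorname{sign}(\mathbf q^T\mathbf y), \tag{9}$$

where $[\,I-Q\mid\mathbf y\,]$ is $I-Q$ with its last column replaced by $\mathbf y$.

*Proof of Lemma 1:* Working outward from the root, (1) determines each $\alpha_l$ as a smooth function of $\mathbf u$. The product of these factors from $s(i)$ to $l$ is $z_{s(i)}/z_l$. Hence $p_{l,i}=H_{l,i}w_i/z_l$, and the total power condition becomes $z_l=(C\mathbf w)_l$ for each link $l$.

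Conversely, any $\mathbf w>0$ determines positive $z_l$ by this formula. These determine the factors $\alpha_l$ and the powers $u_i=w_i/z_{s(i)}$, which satisfy (1). This is a smooth inverse. Substitution in (2) gives (3). ∎

*Proof of Theorem 1:* If $i$ is not a root channel, some channel $j$ uses the link entering $s(i)$. Then $A_{i,j}>0$, and $j$ is launched closer to the root. It follows that $\sum_{k<m}A^k\mathbf b>0$.

If the targets are feasible, some $\mathbf w>0$ satisfies $\mathbf w\ge A\mathbf w+\mathbf b$. Iterating gives $\mathbf w>A^m\mathbf w$, so $\rho(A)<1$. Conversely, if $\rho(A)<1$, then $\mathbf w=A\mathbf w+\mathbf b$ has the unique solution $\sum_{k\ge0}A^k\mathbf b$, which is positive. ∎

*Proof of Lemma 2:* On a ring, $p_{l,i}=H_{l,i}w_i\theta^{-\chi_{l,i}}/z_l$. Thus (1) is equivalent to

$$z_l=\sum_jC_{l,j}\theta^{-\chi_{l,j}}w_j. \tag{10}$$

Substitution in (2) gives (4). For any positive $(\theta,\mathbf w)$, exactly one scaling of $\mathbf w$ makes $z_L=\theta$ in (10). This defines a steady state, with $u_i=w_i/z_{s(i)}$.

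We next show that each $\mathbf u$ arises from exactly one pair. The equation to solve is

$$\mathbf w=B(\theta)\mathbf w,\qquad B_{i,j}(\theta)=u_iC_{s(i),j}\theta^{-\chi_{s(i),j}}.$$

The graph of $B$ has an edge $i\to j$ when $j$ uses the link entering $s(i)$. Every vertex has an outgoing edge, so there is a cycle.

For an edge $i\to j$, the route of $j$ contains the arc from $s(j)$ to $s(i)$. Along a cycle these arcs form a closed walk, so they cover the ring. Therefore every channel has an edge into every cycle. All cycles thus lie in one strongly connected class $\mathcal K$, and no edge leaves $\mathcal K$.

An edge with $\chi_{s(i),j}=0$ has $s(j)<s(i)$. Every cycle therefore contains an edge weighted by $\theta^{-1}$. Consequently, the Perron root of $B(\theta)$ on $\mathcal K$ decreases strictly from $\infty$ to 0 as $\theta$ increases. It equals 1 at exactly one $\theta$, which fixes $\mathbf w$ on $\mathcal K$ up to scale. The rest of the graph is acyclic, so the remaining entries are determined recursively and are positive.

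For smoothness, fix $w_m$, and put $\boldsymbol\delta=d\log\mathbf w$ and $\vartheta=d\log\theta$. Then

$$d\log\mathbf u=(I-W)\boldsymbol\delta+\boldsymbol\omega\vartheta,\qquad
W_{i,j}=\frac{B_{i,j}w_j}{w_i},\qquad \omega_i=\sum_jW_{i,j}\chi_{s(i),j}.$$

The matrix $W$ is stochastic with single closed class $\mathcal K$. The vector $\boldsymbol\omega\ge0$ is nonzero on $\mathcal K$. By (9),

$$\det[\,I-W\mid\boldsymbol\omega\,]>0, \tag{11}$$

so the bijection is a diffeomorphism.

Finally, the graph of $A(\theta)$ contains that of $B$. It also joins, in both directions, any two channels that share a link. Every channel shares a link with a member of $\mathcal K$, so $A(\theta)$ is irreducible. ∎

*Proof of Theorem 2:* Kingman [15] proved that if every entry of a nonnegative matrix is zero or log-convex in a parameter, then so is its spectral radius. Hence $f(t)=\log\rho(A(e^t))$ is convex. It is analytic because the Perron root is simple.

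As $\theta\to0$, we have $\rho(A(\theta))\to\infty$, since $A(\theta)$ dominates a positive multiple of $B(\theta)$.

For the other limit, use (A.3) to choose a channel $i_l$ on links $l$ and $l+1$. Both $i_l$ and $i_{l+1}$ use link $l+1$. The product of the entries $A_{i_l,i_{l+1}}(\theta)$ around the ring is therefore at least a positive constant times $\theta$ raised to the power

$$\sum_l(\chi_{l+1,i_l}-\chi_{l+1,i_{l+1}})=\sum_l(\chi_{l+1,i_l}-\chi_{l,i_l})=1.$$

The last equality holds because $s(i_l)\ne l$, so only $l=L$ contributes. Thus $\rho(A(\theta))\to\infty$ as $\theta\to\infty$.

It follows that $f$ has a unique minimizer, with $f'<0$ to its left and $f'>0$ to its right. For an irreducible nonnegative matrix $A$, the relations $A\mathbf w\le\mathbf w$, $A\mathbf w<\mathbf w$ and $A\mathbf w=\mathbf w$ have positive solutions exactly when $\rho(A)\le1$, $\rho(A)<1$ and $\rho(A)=1$, respectively. In the last case the solution is unique up to scale. Lemma 2 now gives all three statements. ∎

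## APPENDIX II
### PROOF OF THEOREMS 3 AND 4

We first describe the sensitivity matrix $J=\partial\log\mathbf{OSNR}/\partial\log\mathbf u$ at the balanced vector of a tree. Put

$$S_{i,j}=\frac{A_{i,j}w_j}{w_i},\qquad W_{i,j}=\frac{C_{s(i),j}w_j}{z_{s(i)}}.$$

With $\mathbf v=d\log\mathbf u$ and $\boldsymbol\delta=d\log\mathbf w$, Lemma 1 gives

$$\mathbf v=(I-W)\boldsymbol\delta,\qquad d\log\mathbf{OSNR}=(I-S)\boldsymbol\delta,\qquad J=(I-S)(I-W)^{-1}. \tag{12}$$

Both $S$ and $W$ are nonnegative with row sums at most 1, and $\rho(S)=\rho(A)<1$. The vector $\boldsymbol\sigma=(I-S)\mathbf 1$ is positive exactly on the root channels. The rows of $W$ vanish for root channels and sum to 1 otherwise. Also, $W_{i,j}>0$ only if $s(j)$ is a strict ancestor of $s(i)$.

The next lemma constructs the negative feedback cycle.

*Lemma 3:* Fix targets on $\mathcal T$. Let $c_1,c_2,c_3>0$, with $c=\max_ic_i$ sufficiently small, and put $K=c^{-1/7}$. There are positive parameters, with wavelength-independent ASE, for which $\mathbf u^*=\mathbf 1$, $J_{i,0}=0$ for $i\ne0$, and

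$$\Big[\frac{J_{i,j}}{\gamma_ic_i}\Big]_{i,j=1}^3=J_\infty+O(1/K),\qquad
J_\infty=\begin{bmatrix}0&-1&0\\0&0&-1\\1&1&1\end{bmatrix}.$$

The implied constant is absolute.

*Proof:* Put $w_0=1$ and $w_i=K^i(c/c_i)^{1/2}\ge K$ for $i=1,2,3$. Choose

$$P_1=\frac1{w_1},\qquad P_2=\frac{1+w_1}{w_2},\qquad P_4=\frac{1+w_2}{w_3},$$

and let all other total powers be 1. Then $z_{s(i)}=w_i$, so this $\mathbf w$ corresponds to $\mathbf u=\mathbf 1$.

Write $\beta_l=a_l/P_l$ on the trunk, and let $f_i$ be the ASE of the drop link of channel $i$. Then

$$N_i:=\frac1{OSNR_i}=\frac{n_{0,i}}{u_i}+f_i+\sum_{\text{trunk }l\in\mathcal R_i}\ \sum_{j\in\mathcal M_l}\beta_l\frac{w_j}{w_i}.$$

Choose

$$\beta_3=\frac{cK^2}{w_1w_2},\qquad \beta_5=\frac{cK^4}{w_2w_3},\qquad \beta_6=\frac{cK^6}{w_3}.$$

Each term $\beta_lw_j/w_i$ on these three links is at most $cK^6=1/K$.

For $i\ge1$ and $j\ne i$, the corresponding term contributes

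$$\frac{\beta_lw_iw_j}{cK^{2i}}\,(\delta_i-\delta_j)$$

to $-dN_i/c_i$. The coefficient equals 1 for $(l,i,j)=(3,1,2)$, $(5,2,3)$ and $(6,3,0)$. It equals $1/w_2$ for $(3,1,0)$ and $1/w_3$ for $(5,2,0)$. It is at most $K^{-2}$ in the remaining cases, which have $(l,i)=(3,2)$ or $(5,3)$.

Now take $\beta_1,\beta_2,\beta_4$ and all $n_{0,i}$ positive, but so small that they contribute at most $1/K$ to each $N_i$ and to each coefficient of $dN_i/c_i$ for $i\ge1$. Then $N_i-f_i=O(1/K)$ for all four channels. For small $c$, we can choose $f_i>0$ so that $N_i=1/\gamma_i$. Thus $\mathbf u=\mathbf 1$ is balanced.

By (12),

$$\delta_0=v_0,\quad \delta_1=v_1+\delta_0,\quad
\delta_2=v_2+\frac{\delta_0+w_1\delta_1}{1+w_1},\quad
\delta_3=v_3+\frac{\delta_0+w_2\delta_2}{1+w_2}.$$

The perturbation $v_0$ shifts all the $\delta_j$ equally, so $J_{i,0}=0$ for $i\ne0$. Up to coefficient errors $O(1/K)$, we have

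$$\delta_1-\delta_2=-v_2,\qquad \delta_2-\delta_3=-v_3,\qquad \delta_3-\delta_0=v_1+v_2+v_3.$$

Since $(J\mathbf v)_i=-\gamma_i\,dN_i$, the lemma follows. ∎

*Proof of Theorem 3:* Linearize (6) at $\mathbf u=\mathbf 1$ in logarithmic variables. The characteristic polynomial is

$$\det\big(\operatorname{diag}(\phi_i(\zeta))+\operatorname{diag}(\psi_i(\zeta))\,J\big). \tag{13}$$

The real polynomials $\phi_i$ and $\psi_i$ depend only on $F_i$ and $\gamma_i$. The polynomial $\phi_i$ is monic of degree $d+1$, and the rest condition on $F_i$ gives $\phi_i(1)=0$. The value $\psi_i(1)$ is $-\gamma_i$ times the integral gain.

If some integral gain vanishes, then $\zeta=1$ is a root of (13) for any network in Lemma 3. This excludes local geometric convergence.

Otherwise, for $i=1,2,3$,

$$t_i(\zeta):=\frac{\phi_i(\zeta)}{\gamma_i\psi_i(\zeta)}=k_i(\zeta-1)^{r_i}\big(1+O(\zeta-1)\big),$$

with real $k_i\ne0$ and integers $r_i\ge1$. Apply Lemma 3 with

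$$c_1=\eta^{-1}|k_1|\epsilon^{r_1},\qquad c_2=|k_2|\epsilon^{r_2},\qquad c_3=\eta|k_3|\epsilon^{r_3}.$$

Put $\zeta=1+\epsilon\xi$. Since $J_{i,0}=0$ for $i\ne0$, (13) vanishes whenever

$$\det\Big[\operatorname{diag}\Big(\frac{t_i(\zeta)}{c_i}\Big)+\Big[\frac{J_{i,j}}{\gamma_ic_i}\Big]_{i,j=1}^3\Big] \tag{14}$$

does. Direct expansion gives

$$\det(\operatorname{diag}(x_i)+J_\infty)=1+x_1+x_1x_2+x_1x_2x_3.$$

As $\epsilon\to0$ with $\eta>0$ fixed, (14) therefore converges, locally uniformly in $\xi$, to

$$1\pm\eta\,\xi^{r_1}\pm\eta\,\xi^{r_1+r_2}\pm\xi^R,\qquad R=r_1+r_2+r_3\ge3, \tag{15}$$

with signs determined by the $k_i$.

Both $1-\xi^R$ and $1+\xi^R$ have a root with positive real part, namely 1 and $e^{\mathrm i\pi/R}$, respectively. Fix $\eta$ small enough that (15) also has one. By Hurwitz's theorem, so does (14) for small $\epsilon$. The corresponding root of (13) satisfies $|1+\epsilon\xi|>1$. ∎

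*Proof of Theorem 4:* Number the channels by nondecreasing depth, so that $W$ is strictly lower triangular. Put $V=(I-W)^{-1}$. Then $V_{k,j}$ is the probability that the substochastic chain $W$, started at $k$, visits $j$. In particular, $J=V-SV$ has entries in $[-1,1]$.

For a set $\mathcal B$ of channels, let $Q$ take its rows from $S$ on $\mathcal B$ and from $W$ elsewhere. The matrix $(I-Q)V$ has the rows of $J$ on $\mathcal B$ and identity rows elsewhere. Since $\det V=1$,

$$\det J_{\mathcal B,\mathcal B}=\det(I-Q)>0. \tag{16}$$

Positivity holds because, under $Q$, every channel leads to a root channel, whose row sum is less than 1.

*Part 1.* Adding channels on private links from the root only adds diagonal blocks to $J$, so assume $m=3$. Let $M_{ij}$ be the principal minor of $J$ on $\{i,j\}$, and $M^{(i)}$ the principal minor omitting $i$. Let $E_k>0$ be the sum of the principal minors of order $k$. We need three inequalities.

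(a) $M_{ij}\le J_{j,j}$ for $i<j$. Put $x=-J_{i,j}=(SV)_{i,j}\ge0$. The Markov property gives $V_{k,i}\ge V_{k,j}V_{j,i}$. Hence $J_{i,i}\le1-xV_{j,i}$ and $J_{j,i}\le V_{j,i}J_{j,j}$. Substitute these in $M_{ij}=J_{i,i}J_{j,j}+xJ_{j,i}$.

(b) $E_3\le\sum_iJ_{i,i}M^{(i)}$. The matrix $G=(I-S)^{-1}$ counts expected visits of the chain $S$, so $G_{1,i}\le G_{i,i}$ and $G_{i,i}\ge1$. For a root channel $i$, (16) and Cramer's rule give $M^{(i)}=E_3G_{i,i}$. Also, $\sigma_i\le J_{i,i}$ because the entries of $V$ are at most 1. Since $G\boldsymbol\sigma=\mathbf 1$,

$$E_3=E_3\sum_{i\text{ root}}G_{1,i}\sigma_i\le\sum_{i\text{ root}}J_{i,i}M^{(i)}.$$

(c) $E_3\le\min(M_{23},M_{13})$. We have just seen that $E_3\le M^{(i)}$ for root channels. This gives the first bound, and also the second if channel 2 is a root channel. Otherwise channel 1 is the only root channel. The first column of $V$ is then $\mathbf 1$, and that of $J$ is $(\sigma_1,0,0)^T$. By (a), $E_3=J_{1,1}M_{23}\le J_{1,1}J_{3,3}=M_{13}$.

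Put $\Delta=\sum_{i<j}(J_{i,i}+J_{j,j})M_{ij}>0$. Inequalities (b), (a) and (c) give, respectively,

$$E_1E_2-E_3\ge\Delta,\qquad E_2^2\le3\sum_{i<j}M_{ij}^2\le3\Delta,\qquad E_1E_3\le\Delta.$$

Real eigenvalues of $J$ are positive because all $E_k>0$. They are at most 3 by the bound on the entries. Thus they satisfy $|1-\mu\lambda|<1$.

If the eigenvalues are $\lambda,\bar\lambda,\lambda_3$ with $\lambda$ nonreal, then

$$2\operatorname{Re}\lambda\,|\lambda+\lambda_3|^2=E_1E_2-E_3\ge\Delta.$$

Hence $\operatorname{Re}\lambda>0$ and $|\lambda|^2\le E_2$. Moreover,

$$|\lambda|^2|\lambda+\lambda_3|^2=|\lambda|^4+E_1E_3\le4\Delta.$$

It follows that $|\lambda|^2\le8\operatorname{Re}\lambda$, and so

$$|1-\mu\lambda|^2\le1-2\mu(1-4\mu)\operatorname{Re}\lambda<1.$$

*Part 2.* We use the scaling of Fisher and Fuller [16], with bounds that are uniform over the networks. If $\mathcal B$ consists of the last $k$ channels, then $I-Q$ is block triangular. By (16), the corresponding minor of $J$ is

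$$T_k=\det(I-S_{\mathcal B,\mathcal B})\ge(1-\rho_0)^k.$$

Therefore

$$\det(\lambda I-\operatorname{diag}(\mu_i)J)=\sum_{j=0}^m(-1)^j\epsilon^{j(j+1)/2}\big(T_j+O(\epsilon)\big)\lambda^{m-j},$$

where $T_0=1$, $T_j\le m!$, and the implied constants depend only on $m$.

Evaluate this at $\lambda=\epsilon^{k+1/2}$, for $k=0,\dots,m$. Apart from a common factor, term $j$ has order $\epsilon^{(j-k)^2/2}$. For $\epsilon$ small in terms of $m$ and $\rho_0$, the sign is therefore $(-1)^k$. All $m$ eigenvalues of $\operatorname{diag}(\mu_i)J$ thus lie in $(0,1)$, which proves the claim. ∎

## APPENDIX III
### PROOF OF THEOREM 5

*Part 1.* Use the coordinates from the proof of Lemma 2. At a balanced vector, the matrix $S_{i,j}=A_{i,j}(\theta)w_j/w_i$ is stochastic and irreducible, and

$$d\log\mathbf{OSNR}=(I-S)\boldsymbol\delta-\mathbf y\vartheta,\qquad y_i=\frac{\theta\,(A'(\theta)\mathbf w)_i}{w_i}.$$

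The stationary vector $\mathbf q$ of $S$ is proportional to $(\ell_iw_i)$, where $\boldsymbol\ell$ is the left Perron vector of $A(\theta)$. The derivative formula for a simple eigenvalue gives $\mathbf q^T\mathbf y=f'(\log\theta)$, with $f$ as in Appendix I. By (9) and (11),

$$\operatorname{sign}\det J=-\operatorname{sign}f'(\log\theta).$$

Thus $\det J>0$ at $\mathbf u^-$ and $\det J<0$ at $\mathbf u^+$. At $\mathbf u^+$, the matrix $\operatorname{diag}(\mu_i)J$ has a negative real eigenvalue. The linearization of (5) then has an eigenvalue greater than 1.

This also shows that both rest points of (5) are nondegenerate. For $\mu_i\le1$, (5) preserves positivity, so it meets the hypotheses of part 2.

*Part 2.* We use the Lefschetz–Hopf theorem [17, Ch. VII]. For a continuous self-map of a compact polyhedron with finitely many fixed points, it states that the sum of their indices is the Lefschetz number.

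In logarithmic coordinates, (7) defines a $C^1$ map $\Phi$ of $\mathbb R^{m(d+1)}$. It has exactly two fixed points, each of index $\pm1$. Let $O$ be an open cube containing both of them and all histories within the given range. It suffices to find an orbit that avoids $O$. Suppose, to the contrary, that every orbit meets $O$.

Every point then enters $O$ at some positive time. By compactness, on $\bar O$ this time can be bounded by some $n_1$. The compact set

$$Y=\bigcup_{n=0}^{n_1}\Phi^n(\bar O)$$

therefore satisfies $\Phi(Y)\subset Y$. By compactness again, every compact set is mapped into $Y$ by all sufficiently high iterates.

Choose a closed cube $X_0$ with $Y$ in its interior, and $n_2\ge1$ with $\Phi^{n_2}(X_0)\subset Y$. Fix a cubical grid that subdivides $X_0$. Let $X_{k+1}$ be the union of the closed grid cubes that meet $\Phi(X_k)$. By uniform continuity on compact sets, $X_{n_2}\subset X_0$ if the grid is fine enough. Then $X=\bigcup_{k<n_2}X_k$ is a compact polyhedron with $\Phi(X)\subset X$, and both fixed points lie in its interior.

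A high iterate of $\Phi$ maps $X$ into the convex subset $X_0$. Hence $\Phi$ acts nilpotently on the reduced rational homology of $X$, and its Lefschetz number is 1. The sum of two indices $\pm1$ is even, which is a contradiction. ∎

## APPENDIX IV
### PROOF OF THEOREM 6

The pilot power at a node is a positive constant divided by the value of $z$ there. Thus $\pi_i=h_i/z_{s(i)}$ for constants $h_i>0$. The total power condition becomes $z_l=(C\mathbf w)_l+e_l$, with constants $e_l>0$.

The proof of Lemma 1 now gives (3) with the same matrix $A$ and a new vector $\mathbf b'>0$. As in Theorem 1, feasibility is equivalent to $\rho(A)<1$, and the balanced vector is unique.

*Part 1.* Since $y_i=w_i/h_i$, Algorithm A is exactly

$$w_i(n+1)=(1-\mu)w_i(n)+\mu\big(A\mathbf w(n)+\mathbf b'\big)_i.$$

The rest is the standard weighted-norm argument [18], [1]. Choose $\rho(A)<\rho_1<1$, and put $\mathbf x=(\rho_1I-A)^{-1}\mathbf 1>0$. Then $A\mathbf x\le\rho_1\mathbf x$.

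Let $\mathcal E(n)$ be the maximum of $|w_i(k)-w_i^*|/x_i$ over all $i$ and $n-\tau\le k\le n$. An update at time $n$ produces a weighted error of at most $\kappa\,\mathcal E(n)$, where $\kappa=1-\mu+\mu\rho_1<1$. Hence $\mathcal E$ is nonincreasing, and

$$\mathcal E(n+T+\tau)\le\kappa\,\mathcal E(n).$$

Positivity is preserved and $\mathbf u$ is a smooth function of $\mathbf w$. The launch powers therefore converge geometrically.

*Part 2.* Equation (12) remains valid with the pilot. The matrices $S$ and $W$ are nonnegative with row sums at most 1, $\rho(S)<1$, and $W^D=0$. Also, $d\log\boldsymbol\pi=-W\boldsymbol\delta$. Linearizing (8), a nonzero eigenvalue $\zeta$ must satisfy

$$(\zeta-1)\big[I-(1-\zeta^{-1})W\big]\boldsymbol\delta+\mu(I-S)\boldsymbol\delta=0 \tag{17}$$

for some $\boldsymbol\delta\ne0$. Suppose that $|\zeta|\ge1$, and put $t=|\zeta-1|^2$. Since $I-S$ is invertible, $t>0$.

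First write (17) as

$$(\zeta-1+\mu)\boldsymbol\delta=\mu S\boldsymbol\delta+\frac{(\zeta-1)^2}{\zeta}W\boldsymbol\delta.$$

Taking maximum norms gives $|\zeta-1+\mu|\le\mu+t$. On the other hand,

$$|\zeta-1+\mu|^2=\mu|\zeta|^2+(1-\mu)t-\mu(1-\mu)\ge\mu^2+(1-\mu)t.$$

Together these give $t\ge1-3\mu\ge5/8$.

Next, since $W^D=0$ and $|1-\zeta^{-1}|\le2$, the bracket in (17) has an inverse of norm at most $2^D-1$. Hence

$$\sqrt t\le2\mu(2^D-1)<1/2,$$

a contradiction. All eigenvalues therefore lie inside the unit circle. ∎

## REFERENCES

[1] L. Pavel, "OSNR optimization in optical networks: modeling and distributed algorithms via a central cost approach," *IEEE J. Select. Areas Commun.*, vol. 24, no. 4, pp. 54-65, 2006.

[2] A. R. Chraplyvy, J. A. Nagel, and R. W. Tkach, "Equalization in amplified WDM lightwave transmission systems," *IEEE Photon. Technol. Lett.*, vol. 4, pp. 920-922, 1992.

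[3] F. Forghieri, R. W. Tkach, and D. L. Favin, "Simple model of optical amplifier chains to evaluate penalties in WDM systems," *J. Lightwave Technol.*, vol. 16, pp. 1570-1576, 1998.

[4] G. J. Foschini and Z. Miljanic, "A simple distributed autonomous power control algorithm and its convergence," *IEEE Trans. Veh. Technol.*, vol. 42, pp. 641-646, 1993.

[5] L. Pavel, "A noncooperative game approach to OSNR optimization in optical networks," *IEEE Trans. Automat. Contr.*, vol. 51, pp. 848-852, 2006.

[6] Q. Zhu and L. Pavel, "Enabling differentiated services using generalized power control model in optical networks," arXiv:1103.2490.

[7] Y. Pan and L. Pavel, "Games with coupled propagated constraints in optical networks with multi-link topologies," *Automatica*, vol. 45, 2009.

[8] N. Stefanovic and L. Pavel, "Robust power control of multi-link single-sink optical networks with time-delays," *Automatica*, vol. 49, 2013.

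[9] D. Gorinevsky and G. Farber, "System analysis of power transients in advanced WDM networks," *J. Lightwave Technol.*, vol. 22, pp. 2245-2255, 2004.

[10] P. Kim, S. Bae, S. J. Ahn, and N. Park, "Analysis on the channel power oscillation in the closed WDM ring network with the channel power equalizer," *IEEE Photon. Technol. Lett.*, vol. 12, no. 10, 2000.

[11] S. Hart and A. Mas-Colell, "Uncoupled dynamics do not lead to Nash equilibrium," *Amer. Econ. Rev.*, vol. 93, pp. 1830-1836, 2003.

[12] S. A. Toonsi and J. S. Shamma, "Higher-order uncoupled dynamics do not lead to Nash equilibrium - except when they do," arXiv:2304.04282.

[13] A. Soleymani, G. Farina, P. Jaillet, and G. Piliouras, "Homological barriers to stable learning of first-order Nash equilibria," arXiv:2611.11693.

[14] R. A. Horn and C. R. Johnson, *Matrix Analysis*, 2nd ed. Cambridge University Press, 2013.

[15] J. F. C. Kingman, "A convexity property of positive matrices," *Quart. J. Math.*, vol. 12, pp. 283-284, 1961.

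[16] M. E. Fisher and A. T. Fuller, "On the stabilization of matrices and the convergence of linear iterative processes," *Proc. Cambridge Philos. Soc.*, vol. 54, pp. 417-425, 1958.

[17] A. Dold, *Lectures on Algebraic Topology*. Springer, 1972.

[18] D. Chazan and W. Miranker, "Chaotic relaxation," *Linear Algebra Appl.*, vol. 2, pp. 199-222, 1969.
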